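# How Long Agents Can Stay Disconnected in Decentralized Event-Triggered Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear plant with bounded disturbances, controlled by $N$ agents that can exchange messages only while connected to a network. Existing event-triggered connection protocols give sufficient conditions for stability or safety, but do not determine how long the agents can stay offline. We prove a lower bound on the ultimate state bound of every well-posed protocol. We also construct a protocol, with scheduled listening and event-triggered sending, for agents that share a clock and know the model. When the listening periods divide one another, it attains the lower bound up to a constant factor if the eigenvalues in the closed right half-plane are semisimple, and up to a polynomial in the periods otherwise.

For a stabilizable and detectable plant on a connected graph, let $\sigma^*$ be the largest real part of a quotient fixed mode. If $\sigma^*>0$, the longest recurring network shutdown compatible with ultimate bound $\rho$ is $(1+o(1))\ln\rho/\sigma^*$ as $\rho\to\infty$. If $\sigma^*<0$, boundedness requires no network. In the same setting we determine the asymptotic listening rates of the individual agents within a factor $2N$, and exactly when only one quotient fixed mode has positive real part and it is a simple eigenvalue.

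## I. Introduction

Power grids, water networks and vehicle fleets are run by many controllers, each of which senses and actuates only part of the physical process. A communication network compensates for this partial view, but it also exposes the controllers to attack. A controller is exposed even when it is only listening. It is therefore important to know how much connection time stability requires.

Most event-triggered schemes ration transmissions and leave the receivers on [4]. Griffioen, Romagnoli, Krogh and Sinopoli [1] let the agents disconnect altogether. Their main result [1, Theorem 2] assumes that certain linear matrix inequalities (LMIs) are feasible and that the initial estimation error lies in a given ellipsoid. It concludes that a local trigger drives the state to an ellipsoid $\mathcal E_x$. The theorem promises no time offline. Indeed, its trigger holds whenever the local measurement is small, so with the plant at rest it asks every agent to connect at all times. Wei, Cheng, Clark and Sinopoli [2], [3] recently added forward invariance of a safe set, excluded Zeno behavior and reduced the offline computation. All these results are sufficient conditions for one observer architecture. Distributed observers with periodic communication [5], [6] likewise give sufficient conditions.

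Known limits on decentralized control concern other resources. The theory of signaling through the plant and of quotient fixed modes [7]–[9] decides whether stabilization is possible without a network. Other work asks which permanent links are needed [10], or what data rates [11], [12], and [13] interprets stabilizability through cuts and flows. To our knowledge, the optimal disconnection time has not been identified.

This article uses the plant and communication model of [1]. Its contributions relative to [1]–[3] are the following.

1. We prove a lower bound for all well-posed protocols, including nonlinear ones with arbitrary triggers (Theorem 1).
2. We give a protocol that needs no LMI and no bound on the initial condition (Theorem 2). For every stabilizable and detectable plant on a connected graph, it keeps the state bounded with arbitrarily long guaranteed disconnections.
3. For listening periods that divide one another, this protocol is optimal up to a constant factor if the eigenvalues in the closed right half-plane are semisimple, and up to a polynomial in the periods otherwise (Theorem 3, the main result). Under the assumptions of item 2, we deduce asymptotic bounds on the longest disconnection of any group of agents (Corollary 1) and on the individual listening rates (Theorem 4).
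4. When the LMIs of [1] hold, a second, periodic protocol reaches the same ellipsoid $\mathcal E_x$ with an arbitrarily small fraction of time connected (Proposition 1).

Our protocols use a common clock, and the first relies on an exact model. Several ingredients are borrowed. Signaling through the plant, and treating strongly connected groups of agents one after another, go back to [7]–[9]. Scheduled listening is standard in sensor networks [14]. The lower bound combines the familiar cost of delay in a single loop (see [15]) with an indistinguishability argument across a cut. Cut arguments also bound awake time in distributed computing [16]. What is new is the two-sided quantitative result.

Section II sets up the model. Section III gives the lower bound, the protocol and their comparison. Section IV contains examples, and Section V concludes.

## II. Problem Formulation

### A. Preliminaries

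We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced norm. For $A\in\mathbb R^{n\times n}$, let $\Lambda$ be the set of eigenvalues with $\operatorname{Re}\lambda\ge0$, with conjugate pairs counted once. Let $m$ be the size of their largest Jordan block, with $m=1$ if $\Lambda=\emptyset$.

For $\lambda\in\Lambda$, let $X_\lambda$ be the real generalized eigenspace of $\{\lambda,\bar\lambda\}$ and $\Pi_\lambda$ its spectral projector. Put $\Pi_s=I-\sum_{\lambda\in\Lambda}\Pi_\lambda$. Since $\Pi_\lambda$ is a polynomial in $A$, every $A$-invariant subspace $Z$ satisfies $\Pi_\lambda Z=Z\cap X_\lambda$. For a constant $c$ and all $t\ge0$,
$$\|e^{At}\Pi_\lambda\|\le c(1+t)^{m-1}e^{t\operatorname{Re}\lambda}.\tag{1}$$

### B. System Model

The agents $\mathcal N=\{1,\dots,N\}$ control the plant
$$\dot x=Ax+\sum_{i\in\mathcal N}B_iu_i+w,\qquad y_i=C_ix+v_i.\tag{2}$$
The stacked quantities are $B,C,u,v$. The disturbances are measurable and take values in $W=\{w:w^TQw\le1\}$ and $V=\{v:v^TRv\le1\}$, where $Q,R\succ0$.

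An undirected graph $\bar{\mathcal G}$ on $\mathcal N$ has neighbor sets $\mathcal N_i$. Neighbors can exchange real vectors, without error or delay, at times when both are connected.

A *protocol* gives each agent a deterministic causal rule. The rule determines the agent's *actions* (input, connection status and outgoing messages) from the time, its own measurements and the messages it has received. A *run* is a solution of (2) and of all the rules. A *quiet run* is one with $x(0)=0$ and $w=v=0$.

We require protocols to be *well posed* in the following sense. Take a run on $[0,a)$, where $a\ge0$. On $[a,b)$, where $b\le\infty$, prescribe the disturbances and the actions of some agents, possibly none. Then the plant and the rules of the other agents have a solution that continues the run over $[a,b)$. Uniqueness is not required. Rules that act with a positive delay, or step by step, have this property.

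The *ultimate bound* of a protocol is
$$\rho=\limsup_{t\to\infty}\ \sup\{|x(t)|:\text{runs with }x(0)=0\}.$$

### C. Cuts and Hidden Modes

Let $\mathcal R_i$ be the reachable subspace of $(A,B_i)$ and $\mathcal U_i$ the unobservable subspace of $(C_i,A)$. Let $P_i$ be the orthogonal projector with kernel $\mathcal U_i$. For $j\ne i$, there is a *plant arc* $j\to i$ if $\mathcal R_j\not\subseteq\mathcal U_i$, that is, if $C_i(sI-A)^{-1}B_j\not\equiv0$. For $S\subseteq\mathcal N$, put
$$\mathcal R(S)=\sum_{j\in S}\mathcal R_j,\qquad \mathcal U(S)=\bigcap_{i\notin S}\mathcal U_i,\qquad \partial S=\{i\notin S:\mathcal N_i\cap S\ne\emptyset\},$$
with $\mathcal R(\emptyset)=\{0\}$ and $\mathcal U(\mathcal N)=\mathbb R^n$.

**Definition 1.** A set $S$ is a *cut* if no plant arc leaves it, that is, if $\mathcal R(S)\subseteq\mathcal U(S)$. For a cut, $A_S$ is the map that $A$ induces on $\mathcal U(S)/\mathcal R(S)$. The cut *hides* the eigenvalues of $A_S$.

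Hidden modes cannot be seen from outside $S$ and cannot be moved from inside $S$. They are the quotient fixed modes of [9], described by subspaces. We identify the quotient with the orthogonal complement of $\mathcal R(S)$ in $\mathcal U(S)$. Let $\sigma_S$ be the largest real part of an eigenvalue of $A_S$, let $\sigma^*=\max_S\sigma_S$, and define
$$g_S(T)=\int_0^T\|e^{A_St}\|\,dt\ \ge\ \int_0^Te^{\sigma_St}\,dt.\tag{3}$$
If the quotient is trivial, set $\sigma_S=-\infty$ and $g_S=0$.

The projector $\Pi_\lambda$ induces the corresponding spectral projector of $A_S$. Hence
$$S\text{ does not hide }\lambda\iff\mathcal U(S)\cap X_\lambda=\mathcal R(S)\cap X_\lambda.\tag{4}$$

**Definition 2.** A set $L\subseteq\mathcal N$ *serves* $\lambda\in\Lambda$ if $L\cap\partial S\ne\emptyset$ for every cut $S$ that hides $\lambda$.

An eigenvalue that no cut hides is served by the empty set. The next assumption is used only where stated.

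**Assumption 1.** $(A,B)$ is stabilizable, $(C,A)$ is detectable, and $\bar{\mathcal G}$ is connected.

The hypotheses of [1] imply Assumption 1. Under it, $A_\emptyset$ and $A_{\mathcal N}$ are Hurwitz and every other cut has a nonempty boundary. So $\mathcal N$ serves every $\lambda\in\Lambda$.

### D. Problem Statement

Fix any $\delta>0$ and call $[k\delta,(k+1)\delta)$ *frame* $k$. A *schedule* is a sequence of sets $L_k\subseteq\mathcal N$, whose members are said to *listen* in frame $k$. A protocol *respects* the schedule if it has a quiet run in which, for every $k$, only members of $L_k$ are connected during frame $k$. Connections triggered by disturbances are not restricted.

We seek the infimum $\rho^*$ of the ultimate bounds of all protocols that respect a given schedule. Below, $c$, $\kappa$ and $\mu$ are positive constants that depend only on the plant, $W$, $V$, $\bar{\mathcal G}$ and $\delta$. They never depend on the schedule or the initial state. The value of $c$ may change from line to line.

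## III. Network Connection Protocol

### A. Local Operations

Divide each frame into $nN$ *stages* of length $H$, and each stage into $2+(n+1)N^3$ *steps* of length $h$. Lemma 1 lists what an agent can do in one step without the network.

**Lemma 1.** Suppose $|w|+|v|\le d$ on a step $[t,t+h)$.

(a) If all inputs vanish, agent $j$ can compute $P_jx(t)$ with error at most $cd$.

(b) For each $r\in\mathcal R_i$, agent $i$ has an input bounded by $c|r|$ whose contribution to $x(t+h)$ is $r$.

(c) Let $j\to i$ be a plant arc and $a\in\mathbb R$. There is an input $u_j$, linear in $a$ and bounded by $c|a|$, that contributes nothing to $x(t+h)$. If the other inputs vanish, it lets agent $i$ recover $a$ with error at most $cd$, whatever $x(t)$ is.

*Proof.* Take $t=0$. The Gramian $\Gamma=\int_0^he^{A^Ts}C_j^TC_je^{As}ds$ has kernel $\mathcal U_j$, so $\Gamma^\dagger\Gamma=P_j$. The estimate $\Gamma^\dagger\int_0^he^{A^Ts}C_j^Ty_j(s)\,ds$ proves (a). The minimum-energy input proves (b).

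For (c), let $\chi$ be the characteristic polynomial of $A$ and let $D=d/ds$. Take a smooth $\psi\not\equiv0$ with compact support in $(0,h)$. Choose a vector $b$ for which the polynomial $C_i\operatorname{adj}(zI-A)B_jb$ is nonzero, and apply $u_j=a\,b\,\chi(D)\psi$. Since $(zI-A)\operatorname{adj}(zI-A)=\chi(z)I$, the forced state response is $a\operatorname{adj}(DI-A)B_jb\,\psi$. It vanishes at $s=h$.

The contribution to $y_i$ is $a\varphi$, where $\varphi=C_i\operatorname{adj}(DI-A)B_jb\,\psi$. A nonzero differential operator with constant coefficients annihilates no nonzero function of compact support, so $\varphi\not\equiv0$. Because $\varphi$ vanishes near $0$, it lies outside the finite-dimensional space of analytic functions $s\mapsto C_ie^{As}\xi$. Choose $f\in L^2(0,h)$ orthogonal to that space with $\langle f,\varphi\rangle=1$. Then $|\langle f,y_i\rangle-a|\le cd$. ∎

Since $W$ and $V$ are bounded, a plant arc also carries one bit without error. The sender uses $a=0$ or a sufficiently large constant.

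Given $L\subseteq\mathcal N$, let $\mathcal H(L)$ be the digraph that consists of the plant arcs and the *network arcs* $j\to i$ with $i\in L$ and $j\in\mathcal N_i$. Order its strongly connected components $\mathcal C_1,\dots,\mathcal C_K$ so that no arc leads to an earlier component. Lemma 2 shows that, if $L$ serves $\lambda$, the components can cancel $\Pi_\lambda x$ by acting in turn.

**Lemma 2.** Suppose $L$ serves $\lambda$. There are $A$-invariant subspaces $X_\lambda=Z_1\supseteq\dots\supseteq Z_{K+1}=\{0\}$ and matrices $G_{ij}$ with range in $\mathcal R_i\cap X_\lambda$ such that
$$M_l=\sum_{i,j\in\mathcal C_l}G_{ij}P_j\Pi_\lambda\quad\text{satisfies}\quad(I-M_l)Z_l\subseteq Z_{l+1}.\tag{5}$$

*Proof.* Let $S_l=\mathcal C_l\cup\dots\cup\mathcal C_K$ and $S_{K+1}=\emptyset$. No arc of $\mathcal H(L)$ leaves $S_l$. So $S_l$ is a cut with $L\cap\partial S_l=\emptyset$, and it does not hide $\lambda$. By (4) we may define
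$$Z_l=\mathcal U(S_l)\cap X_\lambda=\mathcal R(S_l)\cap X_\lambda.\tag{6}$$
These two descriptions give $Z_1=X_\lambda$, $Z_{K+1}=\{0\}$, and
$$Z_l=Z_{l+1}+\sum_{i\in\mathcal C_l}(\mathcal R_i\cap X_\lambda),\qquad Z_{l+1}=\{\xi\in Z_l:P_j\xi=0\ \ \forall j\in\mathcal C_l\}.$$

By the first identity, some complement of $Z_{l+1}$ in $Z_l$ has a basis of vectors $\xi_a\in\mathcal R_{i(a)}\cap X_\lambda$ with $i(a)\in\mathcal C_l$. The associated coordinate functionals on $Z_l$ vanish on $Z_{l+1}$. By the second identity they have the form $\xi\mapsto\sum_{j\in\mathcal C_l}f_{aj}^TP_j\xi$. Put $G_{ij}=\sum_{a:\,i(a)=i}\xi_af_{aj}^T$. On $Z_l$, the map $M_l$ is then the projection onto the complement along $Z_{l+1}$. ∎

**Remark 1.** The $K+1$ equalities (6) also imply that $L$ serves $\lambda$, so the cuts need not be enumerated. Indeed, a cut $S$ with $L\cap\partial S=\emptyset$ is a union of components. Each $I-M_l$ therefore preserves $\mathcal U(S)\cap X_\lambda$ and acts on it as the identity modulo $\mathcal R(S)$. The product $(I-M_K)\cdots(I-M_1)$ vanishes on $X_\lambda$, so the equality in (4) holds.

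### B. Necessary Conditions

An agent that is offline and sees nothing unusual has no reason to change its behavior. Theorem 1 turns this observation into a bound that no trigger can evade.

**Theorem 1.** There is $\kappa>0$ such that every well-posed protocol has ultimate bound $\rho\ge\kappa$. Moreover, let $S$ be a cut. Suppose some run with $x(0)=0$ and $w(t)\in\frac12W$ has arbitrarily late intervals of length $T$ on which all agents of $\partial S$ are disconnected. Then
$$\rho\ge\kappa\,g_S(T).\tag{7}$$

*Proof.* Add $\xi(t)=(1-e^{-t})\xi_0$ to the state of a quiet run, and set $w=\dot\xi-A\xi$ and $v=-C\xi$. These disturbances are admissible for a small fixed $\xi_0\ne0$. No measurement changes, so the same actions give another run. Hence $2\rho\ge|\xi_0|$.

For (7) we may assume that the quotient is nontrivial. Fix an orthonormal basis $(e_p)$ of it. Some entry $\varphi(t)=e_p^Te^{A_St}e_{p'}$ satisfies $\int_0^T|\varphi|\ge g_S(T)/n^2$. Let $\frac12W$ contain the ball of radius $\varepsilon_0$, and let $[a,a+T)$ be one of the given intervals. On this interval keep $v$, and add to $w$ the term
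$$\Delta w(s)=\varepsilon_0\operatorname{sign}\varphi(a+T-s)\,e_{p'}\in\mathcal U(S).$$
The new disturbance lies in $W$. Prescribe for the agents outside $S$ their actions in the original run, and let the agents in $S$ follow their rules. By well-posedness there is a solution $x'$.

The difference $\xi=x'-x$ satisfies
$$\dot\xi=A\xi+\sum_{j\in S}B_j(u_j'-u_j)+\Delta w,\qquad\xi(a)=0.\tag{8}$$
All forcing terms lie in the invariant subspace $\mathcal U(S)$. So $\xi(t)\in\mathcal U(S)$, and the measurements outside $S$ are unchanged. The messages among the agents outside $S$ are also unchanged. None arrives from $S$, because $\partial S$ is disconnected. The prescribed actions therefore obey the rules, and $x'$ is a run. Extend it to $[0,\infty)$.

The inputs in (8) disappear modulo $\mathcal R(S)$, so
$$e_p^T\xi(a+T)=\varepsilon_0\int_0^T|\varphi(t)|\,dt\ge\varepsilon_0g_S(T)/n^2.$$
Both runs start at the origin and $a$ is arbitrarily large. Hence $2\rho\ge\varepsilon_0g_S(T)/n^2$. ∎

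Thus, if a mode in $\Lambda$ is hidden, some agents must keep listening even when nothing happens.

### C. Triggering Conditions and Connection Procedure

Given a schedule, frame $k$ is planned offline as follows. For each $\lambda\in\Lambda$ that $L_k$ serves, choose a minimal subset $L\subseteq L_k$ that serves it and apply Lemma 2. Assign one stage $(\lambda,l)$ to each $l$ with $Z_l\ne Z_{l+1}$. The stages of one eigenvalue are consecutive, in increasing order of $l$. The matrices are fixed once for each of the finitely many pairs $(\lambda,L)$.

Members of $L_k$ are connected throughout frame $k$. Any other agent connects only when it has to send over a network arc, and then stays connected until the frame ends. A plant arc is used whenever both kinds of arc are available. Unused steps are idle, and all inputs not specified in Algorithm 1 are zero.

> **Algorithm 1.** Stage $(\lambda,l)$, starting at time $t_0$, for the agents $i\in\mathcal C_l$.
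>
> 1. *Read.* Estimate $P_ix(t_0)$ by Lemma 1(a), and multiply the estimate by $P_i\Pi_\lambda$ to obtain $z_i$. Raise a flag if
> $$|z_i|>1.\tag{9}$$
> 2. *Alarm.* Go through the arcs inside $\mathcal C_l$ a total of $N$ times, one arc per step. A flagged tail sends the bit 1, and the head then raises its flag. An unflagged tail does nothing.
> 3. *Exchange.* If flagged, relay each coordinate of each $z_j$ to every $i\in\mathcal C_l$ along a fixed simple path in $\mathcal C_l$, one hop per step. Let $z_j^i$ be the vector that $i$ obtains.
> 4. *Correct.* If flagged, use Lemma 1(b) in the last step to add $-e^{AH}\sum_{j\in\mathcal C_l}G_{ij}z_j^i$ to $x(t_0+H)$. Lower the flag.

The four parts take at most $1$, $N^3$, $nN^3$ and $1$ steps. Each step uses only data from earlier steps, so the protocol is well posed. After the alarm, either all members of $\mathcal C_l$ are flagged or none is. In the first case we say that the stage *fires*.

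**Theorem 2.** Suppose that for each $\lambda\in\Lambda$ there is a positive multiple $\tau_\lambda$ of $\delta$ such that any $\tau_\lambda/\delta$ consecutive sets $L_k$ include one that serves $\lambda$. Then the protocol has the following properties.

(i) It respects the schedule. In every run, an agent connects at most once per frame, and only if it or one of its neighbors listens in that frame.

(ii) For every initial state, all admissible disturbances and all $t\ge\max_\lambda\tau_\lambda$,
$$|x(t)|+|u(t)|\le c\Big(e^{-\mu t}|\Pi_sx(0)|+1+\sum_{\lambda\in\Lambda}\int_0^{\tau_\lambda}\|e^{As}\Pi_\lambda\|\,ds\Big).\tag{10}$$

(iii) Let $\lambda\in\Lambda$ be a simple eigenvalue, and suppose $|w|+|v|\le\varepsilon$ from time $t_0$ on. If stages of $\lambda$ starting at $t_0$ and at $t_1>t_0$ both fire, then
$$c\,\varepsilon\Big(1+\int_0^{t_1-t_0}e^{s\operatorname{Re}\lambda}ds\Big)\ge1.$$

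Part (iii) shows that triggered connections adapt to the actual disturbance level. For simple $\lambda$ with positive real part, firings are at least $\ln(1/\varepsilon)/\operatorname{Re}\lambda-c$ apart. Once the disturbances stop, a simple eigenvalue causes at most one further firing.

*Proof.* (i) In the quiet run every $z_i$ is zero, so no flag is raised and nothing is sent. The rest holds because every network arc ends at a listener.

(ii) Consider a stage $(\lambda,l)$ on which $|w|+|v|\le d$, where we may take $d\le c$. Let $x_0$ and $x_1$ be its initial and final states, and let $\omega$ be the contribution of $w$ to $x_1$. Invariance of $\mathcal U_j$ gives $P_j\Pi_\lambda P_j=P_j\Pi_\lambda$. By Lemma 1, $z_j$ and each relayed copy $z_j^i$ are therefore within $cd$ of $P_j\Pi_\lambda x_0$. Signaling contributes nothing to $x_1$. Hence
$$x_1=\begin{cases}e^{AH}(I-M_l)x_0+\omega+\eta&\text{if the stage fires,}\\ e^{AH}x_0+\omega&\text{otherwise,}\end{cases}\tag{11}$$
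where $\eta\in X_\lambda$ and $|\omega|+|\eta|\le cd$. We draw three conclusions.

First, $M_l$ has range in $X_\lambda$. So from the start to the end of the stage, every other spectral component evolves exactly as it would with $u=0$.

Second, the inputs and the state during the stage are bounded by $c(1+|x_0|)$. A frame has $nN$ stages, so
$$|x(t)|+|u(t)|\le c(1+|x(k\delta)|)\quad\text{throughout frame }k.\tag{12}$$

Third, if the stage does not fire, then (9) fails for all members of $\mathcal C_l$, and $|M_lx_0|\le c$. In both cases of (11), then,
$$|\Pi_\lambda x_1-e^{AH}(I-M_l)\Pi_\lambda x_0|\le c.$$
With (5) and the invariance of $Z_{l+1}$, this yields
$$\operatorname{dist}(\Pi_\lambda x_1,Z_{l+1})\le c\big(1+\operatorname{dist}(\Pi_\lambda x_0,Z_l)\big).$$
The distance to $Z_1=X_\lambda$ is zero, and $Z_{K+1}=\{0\}$. Iterating over the stages of $\lambda$ and using the first conclusion for the rest of the frame, we get $|\Pi_\lambda x|\le c$ at the end of every frame that serves $\lambda$. This holds whatever the earlier state was.

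Now let $k\delta\ge\tau_\lambda$. The last serving frame before frame $k$ ends at time $k\delta-s$, with $0\le s\le\tau_\lambda-\delta$. By the first conclusion,
$$|\Pi_\lambda x(k\delta)|\le c\|e^{As}\Pi_\lambda\|+c\int_0^s\|e^{At}\Pi_\lambda\|\,dt\le c\int_0^{\tau_\lambda}\|e^{At}\Pi_\lambda\|\,dt.$$
The last step uses $\|e^{As}\Pi_\lambda\|\le e^{\|A\|\delta}\|e^{At}\Pi_\lambda\|$ for $t\in[s,s+\delta]$. At frame boundaries the stable component is unaffected by the inputs, so $|\Pi_sx(k\delta)|\le c(e^{-\mu k\delta}|\Pi_sx(0)|+1)$. Summing the components and applying (12) gives (10).

(iii) It suffices to treat consecutive firings. For simple $\lambda$, the space $X_\lambda$ has no proper nonzero invariant subspace. So a serving frame has exactly one stage for $\lambda$, and in it $Z_l=X_\lambda$ and $Z_{l+1}=\{0\}$. By (11), $|\Pi_\lambda x(t_0+H)|\le c\varepsilon$.

This component receives no correction before $t_1$. With $\sigma=\operatorname{Re}\lambda$, we have $\|e^{As}\Pi_\lambda\|\le ce^{\sigma s}$ and $e^{\sigma s}=1+\sigma\int_0^se^{\sigma t}dt$. Every reading at $t_1$ is therefore at most $c\varepsilon(1+\int_0^{t_1-t_0}e^{\sigma s}ds)$ in norm. One of them exceeds $1$. ∎

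### D. Optimality of the Protocol

Give agent $i$ a *period* $T_i\in\{\delta,2\delta,\dots\}\cup\{\infty\}$. It listens in the frames that start at multiples of $T_i$, and never if $T_i=\infty$. The periods are *harmonic* if, of any two finite ones, the smaller divides the larger. Equal periods are an example. Let $\bar T$ be the largest finite period, or $0$ if there is none. Define
$$T_S=\min_{i\in\partial S}T_i\quad(\min\emptyset=\infty),\qquad\Psi=1+\max_{S\text{ a cut}}g_S(T_S).$$

**Theorem 3.** For every plant (2), every graph $\bar{\mathcal G}$ and all harmonic periods,
$$c^{-1}\Psi\ \le\ \rho^*\ \le\ c\,(1+\bar T)^{m-1}\,\Psi,\tag{13}$$
where $c$ does not depend on the periods. In particular, $\rho^*$ is finite if and only if $A_S$ is Hurwitz for every cut with $T_S=\infty$. In that case the protocol of Theorem 2 attains the upper bound. If $m=1$, it is optimal up to a constant factor.

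*Proof.* Take a protocol that respects the schedule, and a cut $S$. If $T_S=\infty$, then $\partial S$ is never connected in a quiet run, and Theorem 1 gives $\rho\ge\kappa g_S(\infty)$. Otherwise every finite period in $\partial S$ is a multiple of $T_S$. Then $\partial S$ is disconnected on each interval $[kT_S+\delta,(k+1)T_S)$, and $\rho\ge\kappa g_S(T_S-\delta)$. Since $\rho\ge\kappa$ and
$$g_S(T_S)\le g_S(\delta)+\|e^{A_S\delta}\|\,g_S(T_S-\delta),$$
the lower bound follows. Note that $g_S(\infty)$ is finite exactly when $A_S$ is Hurwitz.

Suppose now that $\Psi<\infty$, and let $\lambda\in\Lambda$. If no cut hides $\lambda$, take $\tau_\lambda=\delta$. Otherwise let $\tau_\lambda$ be the largest $T_S$ over the cuts that hide $\lambda$, attained at $S'$. It is finite by (3). The boundary of each such cut contains an agent whose period is at most $\tau_\lambda$, and hence divides $\tau_\lambda$. So $\lambda$ is served at every multiple of $\tau_\lambda$. By (1) and (3),
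$$\int_0^{\tau_\lambda}\|e^{At}\Pi_\lambda\|\,dt\le c(1+\bar T)^{m-1}\int_0^{T_{S'}}e^{t\operatorname{Re}\lambda}dt\le c(1+\bar T)^{m-1}g_{S'}(T_{S'}).$$
Theorem 2 gives the upper bound. ∎

We next ask how long a nonempty group $J\subseteq\mathcal N$ can stay offline. Call $T$ *feasible* if some protocol with ultimate bound at most $\rho$ has a quiet run with arbitrarily late intervals of length $T$ on which all of $J$ is disconnected. No periodicity is assumed. Let $T_J^*(\rho)$ be the supremum of the feasible $T$, and put
$$\sigma(J)=\max\{\sigma_S:S\text{ a cut},\ \partial S\subseteq J\}.$$

**Corollary 1.** Under Assumption 1, the following hold for all large $\rho$.

- If $\sigma(J)<0$, then $T_J^*(\rho)=\infty$, and the agents of $J$ never need to listen.
- If $\sigma(J)=0$, then $c^{-1}\rho^{1/m}\le T_J^*(\rho)\le c\rho$.
- If $\sigma(J)>0$, then
$$\frac{\ln\rho-(m-1)\ln\ln\rho}{\sigma(J)}-c\ \le\ T_J^*(\rho)\ \le\ \frac{\ln\rho}{\sigma(J)}+c.$$

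For $J=\mathcal N$ we have $\sigma(J)=\sigma^*$, and the lower estimates are attained with the network off in every run.

*Proof.* The upper estimates follow from (3) and (7). For the lower ones, let the agents outside $J$ listen in every frame. They serve every $\lambda\in\Lambda$ with $\operatorname{Re}\lambda>\sigma(J)$, which settles the first case by Theorem 2.

In the other cases, give the agents of $J$ period $T$. Since $\mathcal N$ serves every $\lambda\in\Lambda$, (1) and (10) give an ultimate bound of at most
$$c\Big(1+(1+T)^{m-1}\int_0^Te^{\sigma(J)t}dt\Big).$$
Take the largest multiple $T$ of $\delta$ for which this is at most $\rho$. Then $T-\delta$ is feasible, which gives the estimates. The last claim follows from Theorem 2(i). ∎

Agents can also reduce their individual exposure by taking turns. Let $\nu_i$ be the upper long-run number of frames per unit time in which agent $i$ is connected at some instant, in a quiet run. Call $r\in[0,\infty)^N$ *achievable* if, for all large $\rho$, some protocol has ultimate bound at most $\rho$ and $\nu_i\le(r_i+o(1))/\ln\rho$ for all $i$. Define
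$$\mathcal P=\Big\{r\in[0,\infty)^N:\ \sum_{i\in\partial S}r_i\ge\sigma_S\ \text{ for every cut }S\Big\}.$$

**Theorem 4.** Let Assumption 1 hold.

(a) Every achievable $r$ lies in $\mathcal P$.

(b) If $r\in\mathcal P$, then $2Nr$ is achievable.

(c) Suppose $\Lambda$ contains exactly $q$ hidden eigenvalues with positive real part, and all of them are simple eigenvalues of $A$. If $r\in\mathcal P$, then $qr$ is achievable. For $q=1$, the achievable region is therefore exactly $\mathcal P$.

*Proof.* (a) Let $\sigma_S>0$. By (3), there is a multiple $T=\ln\rho/\sigma_S+O(1)$ of $\delta$ with $\kappa g_S(T)>\rho$. By Theorem 1, every sufficiently late interval of length $T$ contains a connection in $\partial S$. So $\sum_{i\in\partial S}\nu_i\ge1/T$. Multiply by $\ln\rho$ and let $\rho\to\infty$.

For (b) and (c), put $\ell=\ln\rho-\sqrt{\ln\rho}$. Let all agents listen once every $\lceil\ell^2\rceil$ frames. This serves the eigenvalues on the imaginary axis and adds $o(1/\ln\rho)$ to each rate. It remains to serve each hidden $\lambda$ with positive real part with $\tau_\lambda\le\ell/\operatorname{Re}\lambda$. By (1) and (10), the ultimate bound is then at most $c(\ell^{m-1}e^\ell+\ell^{2m})$, which is below $\rho$ for large $\rho$.

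(b) For $r_i>0$, let $T_i$ be the largest number of the form $2^k\delta$ that is at most $\ell/(Nr_i)$. These periods are harmonic, and $1/T_i\le2Nr_i/\ell$. Each cut that hides $\lambda$ has a boundary agent with $r_i\ge\operatorname{Re}\lambda/N$, hence with $T_i\le\ell/\operatorname{Re}\lambda$. The largest of these periods is a valid $\tau_\lambda$.

(c) Fix one of the $q$ eigenvalues and let $\sigma=\operatorname{Re}\lambda$. Put
$$I_y=\{i:X_\lambda\not\subseteq\mathcal U_i\},\qquad I_u=\{i:\Pi_\lambda\mathcal R_i\ne\{0\}\}.$$
Since $\lambda$ is simple, (4) shows that a cut hides $\lambda$ exactly when it contains $I_y$ and is disjoint from $I_u$.

Form a flow network with a source, a sink, and two nodes $i,i'$ for each agent. Give the arc $i'\to i$ capacity $r_i$. Give infinite capacity to the plant arcs $j\to i$, to arcs $j\to i'$ for $j\in\mathcal N_i$, to arcs from the source to $I_y$, and to arcs from $I_u$ to the sink.

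Consider a source–sink separation of finite capacity, and let $S$ be the set of unprimed agent nodes on the source side. Then $S$ is a cut that hides $\lambda$, and $i'$ is on the source side for every $i\in\partial S$. So the capacity is at least $\sum_{i\in\partial S}r_i\ge\sigma$. By the max-flow min-cut theorem [17] and path decomposition, there are source–sink paths $\pi$ with weights $f_\pi\ge0$ that sum to $\sigma$ and respect the capacities.

Let $L_\pi$ be the set of $i$ for which $\pi$ uses $i'\to i$. The path must leave every cut that hides $\lambda$, and it cannot do so by a plant arc. Hence $L_\pi$ serves $\lambda$. Once every $\tau_\lambda=\delta\lfloor\ell/(\delta\sigma)\rfloor$ time units, let one of these sets listen, using $L_\pi$ with limiting frequency $f_\pi/\sigma$. Agent $i$ then listens at rate at most $r_i/(\sigma\tau_\lambda)=(r_i+o(1))/\ln\rho$. The union of the $q$ schedules proves (c). ∎

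### E. Retaining a Certified Ellipsoid

The preceding results concern long disconnections and do not track constants. We now show that the specific ellipsoid of [1] can be kept while guaranteeing time offline. The argument is a standard emulation, in the spirit of [18].

With all agents connected, the observers of [1] form a linear system
$$\dot\zeta=F\zeta+\sum_jE_jy_j,\qquad u_i=K_i\hat x_i,\qquad\zeta=(\hat x_1,\dots,\hat x_N).\tag{14}$$
Let $e=(x-\hat x_i)_{i\in\mathcal N}$. The hypotheses of [1, Theorem 2] include the LMIs of [1, Lemmas 3 and 5]. These provide positive definite quadratic forms $V_x(x)$ and $V_e(e)$, and numbers $\alpha,\alpha'>0$, such that along (2) and (14)
$$\dot V_x<\alpha(V_e+w^TQw-2V_x),\qquad\dot V_e<\alpha'(w^TQw+v^TRv-2V_e).\tag{15}$$
These are strict inequalities between quadratic forms in $(x,e,w)$ and in $(e,w,v)$, respectively. The ellipsoids of [1] are $\mathcal E_x=\{V_x\le1\}$ and $\mathcal E_e=\{V_e\le1\}$.

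**Proposition 1.** Suppose $\bar{\mathcal G}$ is connected and (15) holds. There is $T>0$ such that, for every $\theta\in(0,1)$, some protocol has the following properties.

- All agents are disconnected outside the windows $[kT,(k+\theta)T]$.
- From every initial condition, $x(t)\in\mathcal E_x$ for all large $t$.
- If $x(0)\in\mathcal E_x$ and $e(0)\in\mathcal E_e$, then $x(t)\in\mathcal E_x$ for all $t\ge0$.

*Proof.* Here $c$ may depend on the data in (14) and (15), but not on $T$ or $\theta$. By strictness, the first inequality in (15) still holds with $V_e+w^TQw$ multiplied by some $\beta\in(0,1)$. The loop (2), (14) is exponentially stable by (15). Its solution $Y^0=(x^0,\zeta^0)$ satisfies $\limsup V_e\le1$, and hence $\limsup V_x\le\beta$. If it starts in the two ellipsoids, then $V_e\le1$ and $V_x\le\beta+(1-\beta)e^{-2\alpha t}$. In that case
$$\sqrt{V_x(x^0(t))}\le1-c^{-1}\min(t,1).\tag{16}$$

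Let $\zeta$ solve the differential equation in (14), driven by the actual measurements. Then $\zeta(kT)-e^{FT}\zeta((k-1)T)$ is a sum of $N$ integrals, each of which one agent can compute. The agents flood these vectors through $\bar{\mathcal G}$ in window $k$, and flood their initial estimates in window $0$. Agent $i$ applies $K_i\hat x_i(0)$ on $[0,T)$ and $K_i\hat x_i(kT)$ on $[(k+1)T,(k+2)T)$.

We then have $Y=(x,\zeta)=Y^0+Y^1$. Here $Y^1$ is the zero-state response of the stable loop to an input error $\tilde u$ with
$$|\tilde u(t)|\le cT\Big(1+\sup_{\max(0,t-2T)\le s\le t}|Y(s)|\Big).$$
For small $T$, taking suprema over finite intervals gives $\sup|Y|\le c(1+|Y(0)|)$. Taking upper limits then gives $\limsup|Y|\le c$ and $\limsup|Y^1|\le cT$. So $\limsup\sqrt{V_x(x)}\le\sqrt\beta+cT<1$ for small $T$.

If the run starts in the two ellipsoids, then $|\tilde u|\le cT$ at all times, and $|Y^1(t)|\le cT\min(t,1)$. With (16), this gives $V_x(x(t))\le1$ for small $T$. ∎

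**Remark 2.** The constants in Theorems 2 and 3 can be large, especially for small $\delta$ or weak plant arcs. Input saturation and model error are not treated. As in [1], the guarantees hold in the absence of attacks. They limit when an agent is exposed, and a separate mechanism must protect it at those times.

## IV. Examples

Consider four agents and the plant
$$\dot x_1=10x_1+u_2+w_1,\qquad\dot x_2=-x_2+u_1+w_2,\qquad\dot x_3=x_3+u_3+u_4+w_3.$$
Agent 1 measures $(x_1,x_3)$, agent 2 measures $x_2$, and agents 3 and 4 have no sensors. The edges of $\bar{\mathcal G}$ join agent 2 to each of the others.

The plant arcs are $1\to2$, $2\to1$, $3\to1$ and $4\to1$. The cuts are $\emptyset$ and the supersets of $\{1,2\}$. Only $S=\{1,2\}$ has a nontrivial quotient, with $A_S=1$ and $\partial S=\{3,4\}$. Since $m=1$, Theorem 3 gives
$$c^{-1}e^{\min(T_3,T_4)}\le\rho^*\le c\,e^{\min(T_3,T_4)}$$
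for all harmonic periods.

By Corollary 1, the longest recurring shutdown of the network is $\ln\rho+O(1)$. This is ten times what the open-loop growth rate would suggest. The fast mode needs no network, although no single agent both sees and controls it. By Theorem 4, the achievable region is exactly $\{r\ge0:r_3+r_4\ge1\}$. Agents 3 and 4 can thus halve their listening rates by alternating. Under that schedule agent 2 connects only when triggered, and agent 1 never connects.

In the three-tank water system of [1], the simulated agents are offline about 49% of the time. There $A$ is diagonal, $C=I$, and $B$ has no zero entry. Every ordered pair of agents is a plant arc, and no eigenvalue is hidden. The matrix $A$ is Hurwitz but slow. The proof of Theorem 2(i)–(ii) does not use $\operatorname{Re}\lambda\ge0$, so we may put all three eigenvalues in $\Lambda$ and take $L_k=\emptyset$. Every initial state is then brought into a fixed ball within one frame, with no connection at all. We do not claim that this ball lies in $\mathcal E_x$. That ellipsoid is covered by Proposition 1.

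## V. Conclusion

The time for which agents can stay disconnected is governed by the modes hidden behind cuts of the plant. For harmonic listening periods, scheduled listening with event-triggered sending achieves the best ultimate bound up to a constant factor when the eigenvalues in the closed right half-plane are semisimple. Two gaps remain: the polynomial factor in (13) for Jordan blocks, and the factors $2N$ and $q$ in Theorem 4. Clock drift, model error and input constraints also call for further work.
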